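# A Short Convergence Proof for GFlat in Decentralized Learning with Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

GFlat is a decentralized sharpness-aware algorithm for which Choudhary, Aketi and Roy (2026) state a non-convex convergence bound. That theorem cannot be proved at full strength, because it is false as printed. We give two independent counterexamples: the bound omits the mini-batch noise, and its range of step sizes is too large. We then prove a corrected theorem from one scalar recursion and one descent step. In the gradient model used by the original proof, we recover the published inequality with its constants, for all step sizes that proof allows once a dropped factor is restored. In that model the whole published range is recovered for convex objectives and for well-connected graphs. For mini-batch updates, we obtain the announced $\mathcal O(1/\sqrt{nT})$ rate under standard sampling assumptions. The network threshold in our step-size condition is sharp.

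## 1 Introduction

In decentralized learning, clients train a common model by alternating local gradient steps with averaging over a graph. GFlat (Choudhary et al., 2026) evaluates each local gradient at a perturbed point, chosen to favor flat regions of the global loss. Theorem 1 of that paper, which we call the *published theorem*, bounds the mean squared gradient norm at the averaged model.

The original argument unrolls the iteration into powers of the mixing matrix and estimates the resulting double sums. It also compares each perturbation with an ideal global one. Its consensus estimate still contains gradient norms, which must later be absorbed into the descent inequality.

These steps can all be avoided. The perturbation changes a gradient by at most $L\rho$, and nothing else about it is needed. Moreover, disagreement between clients is unchanged when the same vector is subtracted from every client. Subtracting a centralized gradient step gives a closed recursion for the consensus error.

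The published statement also needs repair, so our contributions are as follows:

- We prove a convergence bound for GFlat in two short steps (Theorem 1).
- We deduce the published inequality under corrected hypotheses (Corollary 2), and the $\mathcal O(1/\sqrt{nT})$ rate with mini-batches (Corollary 3).
- We show that the published theorem fails without a change to both its noise model and its step-size range (Propositions 4 and 5).

## 2 Related Work

### 2.1 Data Heterogeneity in Decentralized Learning

The standard non-convex analyses of decentralized SGD bound the squared consensus error summed over time and combine this with a descent inequality (Lian et al., 2017; Koloskova et al., 2020). Takezawa et al. (2026) refine the dependence on the topology. Viewing the average as an inexact gradient method goes back at least to Yuan et al. (2016).

The closest argument to ours is that of Vlaski & Sayed (2021). Under uniformly bounded gradient disagreement, they bound the consensus error independently of the gradient norms and then prove descent for the average. We follow this plan. Their estimate uses a Jordan decomposition and fourth moments, and it holds after a transient with an asymptotic remainder. Ours follows from one triangle inequality and is explicit at every iteration.

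Tracking distances through the Lipschitz constant of a gradient step is also a known device. It appears in stability theory (Hardt et al., 2016), local SGD (Woodworth et al., 2020) and strongly convex decentralized optimization (Larsson & Michelusi, 2025).

### 2.2 Sharpness-Aware Minimization

Sharpness-Aware Minimization (SAM) is due to Foret et al. (2021), and SADDLe (Choudhary et al., 2025) is a decentralized version. Khanh et al. (2024) analyze SAM as inexact gradient descent. Si & Yun (2023) show that a residual of order $L^2\rho^2$ is unavoidable in general. The noiseless form of our descent step is the usual inexact-gradient calculation, as in Lemma 1 of Adly & Le (2026). The directional variance assumption used for GFlat comes from federated SAM (Qu et al., 2022). Our contribution is the short combination of these tools, together with the corrected statement and the counterexamples.

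## 3 Background

There are $n$ clients with losses $f_i:\mathbb R^d\to\mathbb R$. The objective $f=\frac1n\sum_i f_i$ has a finite infimum $f^\star$. A bar denotes an average over clients. As in the original analysis, all clients start at the same point $\bar{\mathbf x}^0$.

Fix a step size $\eta>0$, a radius $\rho\ge0$, a weight $s\in[0,1]$ and a mixing matrix $\mathbf W=[w_{ij}]$. At iteration $t$, client $i$ draws a batch $\mathcal B_i^t$ and forms $\mathbf g_i^t=\nabla f_i(\mathbf x_i^t;\mathcal B_i^t)$ and $\mathbf d_i^t=\mathbf x_i^{t-1}-\mathbf x_i^t$. GFlat then sets

$$
\xi_i^t=\rho\Big(s\frac{\mathbf d_i^t}{\|\mathbf d_i^t\|}+(1-s)\frac{\mathbf g_i^t}{\|\mathbf g_i^t\|}\Big),\qquad
\mathbf x_i^{t+1}=\sum_j w_{ij}\big(\mathbf x_j^t-\eta\widetilde{\mathbf g}_j^t\big).\tag{1}
$$

We take $\mathbf d_i^0=0$ and $0/\|0\|=0$. Any convention with $\|\xi_i^t\|\le\rho$ would serve.

The original paper uses $\widetilde{\mathbf g}_i^t$ in two ways, and we treat both:

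- **Mini-batch model:** $\widetilde{\mathbf g}_i^t=\nabla f_i(\mathbf x_i^t+\xi_i^t;\mathcal B_i^t)$. This is line 5 of its Algorithm 1.
- **Exact model:** $\widetilde{\mathbf g}_i^t=\nabla f_i(\mathbf x_i^t+\xi_i^t)$, so the batch enters only through the perturbation. Its Equations 22 and 41 estimate the noise in this way.

Throughout, we write

$$
\Delta=f(\bar{\mathbf x}^0)-f^\star,\qquad G_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar{\mathbf x}^t)\|^2 .
$$

## 4 Methodology

We compare every local update with the centralized gradient step

$$
\Phi(\mathbf x)=\mathbf x-\eta\nabla f(\mathbf x).
$$

Let $\kappa$ be any Lipschitz constant of $\Phi$. For an $L$-smooth objective, **one may always take $\kappa=1+\eta L$**.

Each client applies this same map, up to errors caused by heterogeneity, perturbation and sampling. Distances between clients therefore grow by at most a factor $\kappa$ and an additive error, after which averaging contracts them. If the contraction outweighs the growth, the clients stay close for all time. Their average then performs gradient descent with a bounded error.

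We measure disagreement by its root mean square and square only at the end. This removes the auxiliary constants needed in recursions for squared errors.

## 5 Convergence Rate Analysis

The published theorem has three assumptions.

**Assumption 1** *Lipschitz Gradients*: Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2** *Bounded Variance*: For all $i$ and $\mathbf x$,

$$
\mathbb E_{\mathcal B}\Big\|\frac{\nabla f_i(\mathbf x;\mathcal B)}{\|\nabla f_i(\mathbf x;\mathcal B)\|}-\frac{\nabla f_i(\mathbf x)}{\|\nabla f_i(\mathbf x)\|}\Big\|^2\le\sigma^2,\qquad
\|\nabla f_i(\mathbf x)-\nabla f(\mathbf x)\|\le\delta .
$$

**Assumption 3** *Doubly Stochastic Mixing Matrix*: $\mathbf W$ is doubly stochastic and $\|\mathbf W-\mathbf Q\|_2\le q<1$, where $\mathbf Q=\frac1n\mathbf 1\mathbf 1^\top$.

Our $q$ is the $\sqrt\lambda$ of the original paper. That paper states Assumption 3 through eigenvalues and uses the norm form in its proof. The two forms agree for symmetric $\mathbf W$.

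Put $\gamma=1-q$ and $r=\eta L/\gamma$. The published step-size condition, $\eta\le(\sqrt{\gamma^2+16\gamma}-\gamma)/(8L)$, is equivalent to

$$
\eta L+4\eta^2L^2/\gamma\le1.\tag{2}
$$

The published theorem asserts that Assumptions 1–3 and (2) imply, for all $T\ge1$,

$$
\begin{aligned}
G_T\le{}&\frac{2\Delta}{\eta T}+\sigma^2L^2\rho^2(1-s)^2\Big(4r^2+\frac{\eta L}{n}\Big)+12r^2\delta^2\\
&+L^2\rho^2\Big[8r^2\big(2(1-s)^2+s^2\epsilon^2+3\big)+3s^2\epsilon^2+6s^2+3\Big].
\end{aligned}\tag{3}
$$

Here $\epsilon\le2$ is the largest distance between the normalizations of $\mathbf d_i^t$ and $\nabla f(\mathbf x_i^t)$.

The first part of Assumption 2 always holds with $\sigma=2$, so it cannot control the size of the noise. For the mini-batch model only, we add a standard hypothesis.

**Assumption 4** *Sampling*: Batches are independent across clients and iterations. Each $\nabla f_i(\cdot\,;\mathcal B)$ is $L$-Lipschitz, and for all $\mathbf x$,

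$$
\mathbb E_{\mathcal B}\nabla f_i(\mathbf x;\mathcal B)=\nabla f_i(\mathbf x),\qquad
\mathbb E_{\mathcal B}\|\nabla f_i(\mathbf x;\mathcal B)-\nabla f_i(\mathbf x)\|^2\le v^2 .
$$

In the exact model, Assumption 4 is not imposed and we set $v=0$. The following theorem is proved in Appendices A.1 and A.2.

**Theorem 1** *Let Assumptions 1–3 hold, together with Assumption 4 in the mini-batch model. If $\eta L\le1$ and $q\kappa<1$, then for all $T\ge1$,*

$$
G_T\le\frac{2\Delta}{\eta T}+\Big(L\rho+LD+v\sqrt{\eta L/n}\Big)^2,
\qquad\text{where } D=\frac{q\eta(\delta+L\rho+v)}{1-q\kappa}.\tag{4}
$$

The three terms inside the square come from perturbation, disagreement and sampling. Setting $v=0$ recovers the published inequality (proof in Appendix A.3).

**Corollary 2** *Consider the exact model under Assumptions 1–3. Suppose that one of the following holds:*

*(a) $\eta L\le1$ and $2q\eta L\le\gamma$;*

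*(b) $\eta$ satisfies (2) and $q\le2/3$;*

*(c) $\eta$ satisfies (2) and $f$ is convex.*

*Then for all $T\ge1$,*

$$
G_T\le\frac{2\Delta}{\eta T}+12r^2\delta^2+(3+12r^2)L^2\rho^2.\tag{5}
$$

*In particular, (3) holds.*

The announced rate holds in both models (proof in Appendix A.4).

**Corollary 3** *Let Assumptions 1–3 hold, together with Assumption 4 in the mini-batch model. Take $\eta=c\sqrt{n/T}$ and $\rho\le\rho_0/\sqrt T$ for constants $c,\rho_0>0$. For $T\ge4c^2nL^2/\gamma^2$,*

$$
G_T\le\frac{2\Delta/c+3cLv^2}{\sqrt{nT}}+\frac{3L^2}{T}\Big(\rho_0^2+\frac{4c^2n(\delta+L\rho_0+v)^2}{\gamma^2}\Big).
$$

**Remark 1.** Equation 27 of the original paper bounds a geometric sum by $1$, where the correct bound is $1/\gamma$. Restoring this factor changes (2) to $\eta L+4\eta^2L^2/\gamma^2\le1$. That condition forces $\eta L\le\gamma/2$, so case (a) covers all of it.

**Remark 2.** The parameters $\sigma$, $\epsilon$ and $s$ are absent from our bounds. The proof uses only the length bound $\|\xi_i^t\|\le\rho$, so it also covers local SAM perturbations and plain decentralized SGD.

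## 6 Counterexamples

Both examples are one-dimensional, and their proofs are in Appendix A.5. The first shows that (3) fails for the algorithm as written, however small the step size is.

**Proposition 4** *Fix any $n$, $\eta>0$, $\rho\ge0$, $s\in[0,1]$ and $\mathbf W$ satisfying Assumption 3. In the mini-batch model, there is a quadratic problem satisfying Assumptions 1–4 with $L=1$ for which (3) fails at $T=2$.*

The second has no sampling noise, so it applies to both models. Takezawa et al. (2026) note that on a disconnected graph, clients may reach different stationary points whose average is not stationary. A similar separation occurs on a connected graph when the step size is too large.

**Proposition 5** *Let $0<q<1$ and $0<\eta\le1$ satisfy $q(1+\eta)>1$, and put $\theta=q\eta/\gamma>1$. There are a symmetric $2\times2$ matrix $\mathbf W$ satisfying Assumption 3, an objective $f$ bounded below, and a starting point with the following property. For every $\delta\in(0,1]$, $f$ is the average of two losses satisfying Assumptions 1 and 2 with $L=1$, on which full-batch GFlat with $\rho=0$ gives*

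$$
\lim_{T\to\infty}G_T\ge\min\{1,\theta-1\}^2.\tag{6}
$$

*For $q=9/10$, $\eta=1/8$ and $\delta=1/100$, condition (2) holds but (3) fails for some $T$. This failure persists for all sufficiently small $\rho>0$.*

When $\rho=v=0$, $\eta L\le1$ and $q(1+\eta L)<1$, Theorem 1 gives $\limsup_T G_T=\mathcal O(\delta^2)$. The lower bound (6) does not depend on $\delta$. Hence the threshold $q(1+\eta L)=1$ cannot be raised for general smooth objectives.

## 7 Limitations and Future Work

We do not prove the published theorem verbatim, since Propositions 4 and 5 each refute it. In the exact model, we also leave one range undecided. If $\gamma/2<q\eta L\le\gamma$ and $f$ is non-convex, we do not determine when (3) holds with its printed constants. Theorem 1 still gives a bound there, except at the right endpoint.

Our consensus argument uses the uniform heterogeneity bound in Assumption 2. Koloskova et al. (2020) and Takezawa et al. (2026) need only an averaged bound for decentralized SGD, and they obtain a finer dependence on the graph in the higher-order noise term. We have not tried to reproduce those refinements.

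## 8 Conclusion

The convergence of GFlat follows from a linear recursion for the consensus error and one inexact descent step. Under corrected hypotheses, this argument yields the published inequality with fewer terms and the $\mathcal O(1/\sqrt{nT})$ rate. Two elementary examples show that the noise model and the step-size range both had to change.

## A Theoretical Analysis

### A.1 Discussion on the Gradient Noise

Let $\mathbf z_i^t=0$ in the exact model and $\mathbf z_i^t=\mathbf g_i^t-\nabla f_i(\mathbf x_i^t)$ in the mini-batch model. Since $\|\xi_i^t\|\le\rho$, Lipschitz continuity gives in both cases

$$
\widetilde{\mathbf g}_i^t=\nabla f_i(\mathbf x_i^t)+\mathbf b_i^t+\mathbf z_i^t,\qquad\|\mathbf b_i^t\|\le L\rho.\tag{7}
$$

Given the batches drawn before iteration $t$, the vectors $\mathbf z_1^t,\dots,\mathbf z_n^t$ are independent and centered, with second moments at most $v^2$. They may be correlated with the $\mathbf b_i^t$. By (7) and induction, the iterates have finite second moments, so all expectations below are finite.

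### A.2 Convergence Rate Proof

For a family of $n$ random vectors, write $\|\mathbf u_i\|_{\rm rms}=\big(\frac1n\sum_i\mathbb E\|\mathbf u_i\|^2\big)^{1/2}$. This is a norm on such families. We first bound the consensus error $D_t=\|\mathbf x_i^t-\bar{\mathbf x}^t\|_{\rm rms}$.

**Lemma 6** *Under the hypotheses of Theorem 1, $D_t\le D$ for all $t\ge0$.*

*Proof:* Let $\mathbf Y$ have rows $\mathbf y_i=\mathbf x_i^t-\eta\widetilde{\mathbf g}_i^t$. Since $\mathbf Q\mathbf W=\mathbf Q$, the rows of $(\mathbf W-\mathbf Q)\mathbf Y$ are $\mathbf x_i^{t+1}-\bar{\mathbf x}^{t+1}$. Since $(\mathbf W-\mathbf Q)\mathbf 1=0$, this product is unchanged when we subtract $\Phi(\bar{\mathbf x}^t)$ from every row of $\mathbf Y$. By (7),

$$
\mathbf y_i-\Phi(\bar{\mathbf x}^t)=\Phi(\mathbf x_i^t)-\Phi(\bar{\mathbf x}^t)-\eta\big(\nabla f_i(\mathbf x_i^t)-\nabla f(\mathbf x_i^t)+\mathbf b_i^t+\mathbf z_i^t\big).
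$$

Assumptions 2 and 3 and the triangle inequality now give

$$
D_{t+1}\le q\,\|\mathbf y_i-\Phi(\bar{\mathbf x}^t)\|_{\rm rms}\le q\kappa D_t+q\eta(\delta+L\rho+v)=q\kappa D_t+(1-q\kappa)D.
$$

As $D_0=0$, the claim follows by induction. ∎

*Proof of Theorem 1:* Fix $t$ and put $a=\eta L\le1$. Averaging (1) and using (7) gives $\bar{\mathbf x}^{t+1}=\bar{\mathbf x}^t-\eta(\mathbf h+\mathbf e+\mathbf z)$, where

$$
\mathbf h=\nabla f(\bar{\mathbf x}^t),\qquad
\mathbf e=\frac1n\sum_i\big(\nabla f_i(\mathbf x_i^t)-\nabla f_i(\bar{\mathbf x}^t)+\mathbf b_i^t\big),\qquad
\mathbf z=\frac1n\sum_i\mathbf z_i^t .
$$

Jensen's inequality, Assumption 1 and Lemma 6 give $\mathbb E\|\mathbf e\|^2\le(L\rho+LD)^2$. Appendix A.1 gives $\mathbb E\langle\mathbf h,\mathbf z\rangle=0$ and $\mathbb E\|\mathbf z\|^2\le v^2/n$. The smoothness inequality $f(\mathbf x+\mathbf u)\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf u\rangle+\frac L2\|\mathbf u\|^2$ then yields

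$$
\begin{aligned}
\frac2\eta\,\mathbb E\big[f(\bar{\mathbf x}^{t+1})-f(\bar{\mathbf x}^t)\big]
&\le\mathbb E\big[-2\langle\mathbf h,\mathbf h+\mathbf e\rangle+a\|\mathbf h+\mathbf e\|^2+2a\langle\mathbf e,\mathbf z\rangle+a\|\mathbf z\|^2\big]\\
&\overset{\rm(i)}{\le}\mathbb E\big[-\|\mathbf h\|^2+\|\mathbf e\|^2+2a\langle\mathbf e,\mathbf z\rangle+a\|\mathbf z\|^2\big]\\
&\overset{\rm(ii)}{\le}-\mathbb E\|\mathbf h\|^2+\big(L\rho+LD+v\sqrt{a/n}\big)^2 .
\end{aligned}
$$

Step (i) uses $a\le1$ and the identity $\|\mathbf h+\mathbf e\|^2-2\langle\mathbf h,\mathbf h+\mathbf e\rangle=\|\mathbf e\|^2-\|\mathbf h\|^2$. Step (ii) uses Cauchy–Schwarz and $a\le\sqrt a$.

Averaging over $t=0,\dots,T-1$ and using $f\ge f^\star$ proves (4). ∎

### A.3 Discussion on the Step Size and Proof for Corollary 2

In each case $a=\eta L\le1$. We check that $\kappa$ can be chosen with $1-q\kappa\ge\gamma/2$.

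(a) Take $\kappa=1+a$. Then $1-q\kappa=\gamma-qa\ge\gamma/2$.

(b) This case is contained in (a). If $2qa>\gamma$, then $0<q\le2/3$ and

$$
a+\frac{4a^2}{\gamma}>\frac{\gamma}{2q}+\frac{\gamma}{q^2}\ge\frac14+\frac34=1,
$$

which contradicts (2).

(c) Let $\mathbf u=\nabla f(\mathbf x)-\nabla f(\mathbf y)$. A convex $L$-smooth function satisfies $\langle\mathbf u,\mathbf x-\mathbf y\rangle\ge\|\mathbf u\|^2/L$ (Nesterov, 2018, Theorem 2.1.5). Hence

$$
\|\Phi(\mathbf x)-\Phi(\mathbf y)\|^2\le\|\mathbf x-\mathbf y\|^2-\eta(2/L-\eta)\|\mathbf u\|^2\le\|\mathbf x-\mathbf y\|^2,
$$

and we may take $\kappa=1$.

In all three cases it follows that

$$
LD\le2r(\delta+L\rho+v).\tag{8}
$$

With $v=0$, the square in (4) is therefore at most

$$
(L\rho+2r\delta+2rL\rho)^2\le3L^2\rho^2+12r^2\delta^2+12r^2L^2\rho^2 .
$$

This proves (5). The right side of (3) is at least $2\Delta/(\eta T)+12r^2\delta^2+(3+24r^2)L^2\rho^2$, so (3) follows. ∎

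### A.4 Proof for Corollary 3

The condition on $T$ gives $\eta L\le\gamma/2$, so Theorem 1 and (8) apply with $\kappa=1+\eta L$. Thus

$$
G_T\le\frac{2\Delta}{\eta T}+\frac{3\eta Lv^2}{n}+3L^2\rho^2+12r^2(\delta+L\rho+v)^2 .
$$

Substituting $\eta=c\sqrt{n/T}$ and using $\rho\le\rho_0/\sqrt T\le\rho_0$ gives the claim. ∎

### A.5 Proofs for the Counterexamples

*Proof of Proposition 4:* Let $f_i(x;\mathcal B)=x^2/2+\zeta x$, where $\zeta=\pm v$ with equal probabilities, independently for each client and iteration. Start at $1$. The assumptions hold with $L=1$, $\delta=0$ and $\sigma=2$, and $\Delta=1/2$. Since $\epsilon\le2$, the right side of (3) is bounded independently of $v$.

On the other hand, $\bar x^1=1-\eta-\eta\bar\zeta-\eta\bar\xi^0$. Here $\bar\zeta$ has mean zero and variance $v^2/n$, and $|\bar\xi^0|\le\rho$. For $v\ge\rho\sqrt n$, the triangle inequality gives

$$
G_2\ge\tfrac12\,\mathbb E|\bar x^1|^2\ge\tfrac12\eta^2\big(v/\sqrt n-\rho\big)^2 .
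$$

This tends to infinity with $v$. ∎

*Proof of Proposition 5:* Define $\mathbf W$ and, up to an additive constant, $f$ by

$$
\mathbf W=\frac12\begin{pmatrix}1+q&1-q\\1-q&1+q\end{pmatrix},\qquad
f'(x)=\begin{cases}\min\{1,\,x+4\theta\},&x\le-1,\\-x,&|x|\le1,\\x-2,&x\ge1.\end{cases}
$$

The matrix preserves the mean of two coordinates and multiplies their difference by $q$. The function $f$ is $1$-smooth and grows quadratically in both directions. Set $f_1(x)=f(x)-\delta x$ and $f_2(x)=f(x)+\delta x$, and start both clients at $0$. Write $y_*=\theta(1+\delta)$, so that $1<y_*\le2\theta$ and $\gamma y_*=q\eta(1+\delta)$.

*The clients separate.* From a state $(y,-y)$ with $0\le y<1$, the next state is $(y',-y')$, where

$$
y'=q\big((1+\eta)y+\eta\delta\big)\ge y+q\eta\delta .
$$

So $y$ eventually reaches or exceeds $1$. The first such value is at most $q+q\eta(1+\delta)=q+\gamma y_*\le y_*$. At that time the state lies in the square

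$$
R=[1,\,2y_*-1]\times[1-2y_*,\,-1]=\mathbf p+[0,\,2y_*-2]^2,\qquad \mathbf p=(1,\,1-2y_*).
$$

*The clients stay apart.* On $R$ we have $f'(x_1)=x_1-2$ and $f'(x_2)=1$, so the update is affine there. At $\mathbf p$, the local steps add $\eta(1+\delta)(1,-1)$. This preserves the mean, and after mixing the half-difference is $q(y_*+\eta(1+\delta))=y_*$. Thus $\mathbf p$ is a fixed point, and for $\mathbf x^t=(x_1^t,x_2^t)\in R$,

$$
\mathbf x^{t+1}-\mathbf p=\mathbf W\begin{pmatrix}1-\eta&0\\0&1\end{pmatrix}(\mathbf x^t-\mathbf p).
$$

The product matrix has nonnegative entries and row sums $1-\eta(1\pm q)/2<1$. Hence the state stays in $R$ and converges to $\mathbf p$. Consequently,

$$
f'(\bar x^t)\to f'(1-y_*)=\min\{1,y_*-1\}\ge\min\{1,\theta-1\},
$$

which proves (6).

*The published bound fails.* For $q=9/10$ and $\eta=1/8$, the left side of (2) equals $3/4$, while $\theta=9/8$ and $r=5/4$. By (6), $\lim_T G_T\ge1/64$. With $\delta=1/100$ and $\rho=0$, the right side of (3) tends to $12r^2\delta^2=3/1600<1/64$. So (3) fails at some finite $T$.

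Finally, fix this $T$ and let $\rho\to0$. The unperturbed update is Lipschitz, and by (7) the perturbation changes each coordinate of an update by at most $\eta\rho$. The first $T$ iterates therefore converge to those for $\rho=0$. The right side of (3) also converges to its value at $\rho=0$, because $\sigma=0$ and $\epsilon\le2$. The strict violation thus persists for all sufficiently small $\rho>0$. ∎
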